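\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,fullpage}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\CPWL}{CPWL}
\DeclareMathOperator{\MAX}{MAX}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Sharp Depth Bounds for ReLU Networks\\Whose Neurons Have Few Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hertrich, Basu, Di Summa, and Skutella conjectured that ReLU networks need logarithmic depth to compute $\max\{0,x_1,\dots,x_n\}$. It is now known that two hidden layers suffice. We determine what this saving in depth costs, measured by the number of distinct affine pieces of the most complicated neuron. Width and weights are unrestricted. With two hidden layers, the optimal number of pieces is exactly $2^{n-1}+1$. With any fixed number $k\geq3$ of hidden layers, its logarithm is $(c_k+o(1))(n\log^{k-2}n)^{1/(k-1)}$ for an explicit constant $c_k$. If neurons have about $n^c$ pieces, where $c\geq2$, then the optimal depth is logarithmic, and we find its leading constant. The lower bounds come from a deletion--contraction argument for the gradients of a piecewise linear function. The matching networks use pyramids over products of simplices.
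\end{abstract}

\section{Introduction}

Every continuous piecewise linear (CPWL) function can be computed exactly by a neural network with rectified linear units. Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} asked how many layers this takes when width is free, and conjectured that the answer is logarithmic in the input dimension. Their intuition was that a network gains nothing from creating structure that later has to be canceled.

The conjecture is false: two hidden layers always suffice~\cite{BHRSY,Zim}. The known constructions, however, rely on a great deal of cancellation. To compute a function with $n+1$ affine pieces, they add up neurons that have exponentially many pieces each. We show that this is unavoidable, and we determine how quickly the required number of pieces drops as layers are added.

\subsection{Notation and Definitions}

Logarithms are to base two, $[m]\coloneqq\{1,\dots,m\}$, and $t^+\coloneqq\max\{0,t\}$. In a \emph{ReLU neural network} (NN), each hidden neuron outputs $g^+$, where $g$ is an affine function of the outputs of the previous layer. The NN returns a linear combination of the outputs of its last hidden layer. Weights and biases are arbitrary reals. We always view the output of a neuron as a function of the input $x\in\R^n$ of the whole NN.

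Let $\CPWL_n$ be the space of CPWL functions on $\R^n$. An \emph{$m$-term max function} is a maximum of at most $m$ affine functions, and $\MAX_n(m)$ is the linear span of these functions. We omit the index $n$ when the domain is clear. Our main example is
\[f_n(x)\coloneqq\max\{0,x_1,\dots,x_n\}.\]

As in~\cite{HBDS}, a CPWL function has \emph{at most $p$ pieces} if there is a list of $p$ affine functions such that it agrees with one of them at every point. Pieces in this sense are also called linear components~\cite{CGR}. There can be far fewer of them than linear regions. For example, the median of an odd number $n$ of inputs has $n$ pieces but exponentially many regions.

For integers $k\geq1$ and $p\geq2$, let $\ReLU_n(k,p)$ be the set of functions computed by NNs with $k$ hidden layers in which the output of every hidden neuron has at most $p$ pieces. Equivalently, $\ReLU_n(1,p)=\MAX_n(2)$ and
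\begin{equation}\label{eq:rec}
\ReLU_n(k+1,p)=\spn\{g^+\mid g\in\ReLU_n(k,p),\ g^+\text{ has at most $p$ pieces}\}.
\end{equation}
We restrict neither the number of neurons nor the number of pieces of $g$. The classes grow with $k$ because the output of a neuron can be copied to the next layer.

\subsection{Representing the Maximum with Few Layers}

The function $f_n$ is a hardest function in $\CPWL_n$, in the following sense.

\begin{theorem}[Wang and Sun~\cite{WS}; Hertrich et al.~\cite{HBDS}; Koutschan et al.~\cite{KMPS}]\label{thm:ws}
It holds that $\CPWL_n=\MAX_n(n+1)$ and $f_n\notin\MAX_n(n)$.
\end{theorem}

Every $(n+1)$-term max function arises from $f_n$ by substituting affine functions and adding an affine function. Substitution creates no additional pieces. Hence, $f_n\in\ReLU_n(k,p)$ if and only if $\ReLU_n(k,p)=\CPWL_n$.

A binary tree of comparisons computes $f_n$ with $\lceil\log(n+1)\rceil$ hidden layers~\cite{ABMM}, and its neurons have at most $n^2+1$ pieces. The conjecture in~\cite{HBDS} was that no NN uses fewer layers. It was disproved by Bakaev et al.~\cite{BBHSY}. After further progress by Rue{\ss} et al.~\cite{Ruess}, Brunck et al.~\cite{BHRSY} and Zimmermann~\cite{Zim} reduced the number of hidden layers to two; a concurrent proof by Tallavarjula and Rastegar is reported in~\cite{BHRSY}. Brunck et al.\ express the $m$-simplex through pyramids over $(m-1)$-dimensional parallelepipeds and handle lower-dimensional remainders by induction. In terms of support functions, their result reads as follows.

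\begin{theorem}[Brunck et al.~\cite{BHRSY}]\label{thm:two}
For $m\geq1$, the function $f_m$ is a linear combination of functions of the form $(\ell+t_1^++\dots+t_{m-1}^+)^+$, where $\ell,t_1,\dots,t_{m-1}$ are linear functions.
\end{theorem}

\subsection{Our Main Question}

Thus, $f_n$ can be computed with logarithmic depth and quadratically many pieces per neuron, or with two hidden layers and exponentially many. A priori, it might also be computable with constant depth and polynomially many pieces. We ask for the entire trade-off: for which $k$ and $p$ is $f_n\in\ReLU_n(k,p)$?

\subsection{Contribution and Outline}

For two hidden layers, we characterize the computable functions completely.

\begin{theorem}\label{thm:exact}
For all $n\geq1$ and $p\geq2$, it holds that $\ReLU_n(2,p)=\MAX_n(\lceil\log p\rceil+1)$. In particular, $f_n\in\ReLU_n(2,p)$ if and only if $p\geq2^{n-1}+1$.
\end{theorem}

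So the neurons in Theorem~\ref{thm:two} are optimal: not a single piece can be saved. For more layers, we determine $\log p$ up to a factor of $1+o(1)$.

\begin{theorem}\label{thm:fixed}
Fix $k\geq2$, and let $p_k(n)$ be the smallest $p$ with $f_n\in\ReLU_n(k,p)$. As $n\to\infty$,
\[
\log p_k(n)=(1+o(1))\left(\frac{(k-2)!}{(k-1)^{k-2}}\;n\,(\log n)^{k-2}\right)^{1/(k-1)}.
\]
\end{theorem}

For example, $\log p_3(n)\sim\sqrt{(n\log n)/2}$. With polynomially many pieces per neuron, the logarithmic hierarchy predicted in~\cite{HBDS} does exist, although its length has a different leading constant.

\begin{theorem}\label{thm:poly}
Fix a real number $c\geq2$ and let $p=\lfloor n^c\rfloor+1$. Then
\[
\ReLU_n(1,p)\subsetneq\ReLU_n(2,p)\subsetneq\dots\subsetneq\ReLU_n(k^*,p)=\CPWL_n,
\]
where, as $n\to\infty$,
\[
k^*=(\gamma(c)+o(1))\log n\qquad\text{with}\qquad\gamma(c)\coloneqq\int_0^1\frac{\mathrm dx}{\log\lfloor c/x\rfloor}.
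\]
\end{theorem}

Here $\gamma(2)\approx0.61$. For $c<2$, polynomially many layers are necessary; see Corollary~\ref{cor:uniform}.

All three theorems follow from two statements about a single layer. For $d\geq1$, define
\[
A_d(m)\coloneqq1\quad\text{for }m\leq0,\qquad A_d(m)\coloneqq A_d(m-1)+A_d(m-d)\quad\text{for }m\geq1.
\]
The first statement is our main technical result and is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:neuron}
Let $d\geq1$, $m\geq0$, and $g\in\MAX_n(d+1)$. If $g^+$ has at most $A_d(m)$ pieces, then $g^+\in\MAX_n(m+1)$.
\end{theorem}

The second is a nearly matching construction, given in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:build}
For $d,s\geq1$, every function in $\MAX_n(sd+2)$ is a linear combination of functions $g^+$ such that $g\in\MAX_n(d+1)$ and $g^+$ has at most $(d+1)^s+1$ pieces.
\end{theorem}

In Section~\ref{sec:trade}, we iterate these statements to obtain Theorems~\ref{thm:exact}--\ref{thm:poly}. Section~\ref{sec:newton} translates the lower bound into the language of polytopes, and Section~\ref{sec:future} lists open questions.

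\subsection{Further Related Work}

\paragraph{Depth bounds for restricted networks}
Logarithmic lower bounds for $f_n$ are known for integer weights~\cite{HHL} and for weights in $\mathbb Z[1/N]$ with $N$ fixed~\cite{AHM}. Other lower bounds restrict the signs of the weights~\cite{BBHRY} or the indegrees~\cite{GH}. The work closest to ours restricts the functions computed by the neurons. If all their breakpoints lie on the hyperplanes $x_i=x_j$ and $x_i=0$, then $f_4$ needs three hidden layers~\cite{HBDS}, and $f_n$ needs $\Omega(\log\log n)$ by a result of Grillo, Hertrich, and Loho~\cite{GHL}. That assumption is incomparable with ours, since we let breakpoints lie anywhere. For $k\geq3$, we are not aware of a published lower bound on $p_k(n)$ beyond $n+1$, which holds because a function with $n$ pieces lies in $\MAX_n(n)$~\cite{KMPS}.

\paragraph{Depth versus size}
Safran proves superlinear width bounds for the maximum at small depth~\cite{Saf1} and exponential depth separations for other functions~\cite{Saf2}. These results count neurons. Ours hold however many neurons are available.

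\paragraph{Origins of the techniques}
Iterated jumps of gradients were used in~\cite{HBDS} to separate the classes $\MAX(m)$. Koutschan, Ponomarchuk, and Schicho~\cite{KPS} turned them into a characterization of these classes, which we use. They are a dual form of Hadwiger's invariants of polytopes. The relation in the proof of Lemma~\ref{lem:descent} is the familiar one behind balancing conditions and the Steinberg module. Our counting argument follows the pattern of the inductive proof of the Sauer--Shelah lemma~\cite{Sauer}. Its new ingredient is the use of polynomials in the gradient to delete pieces. Building NNs from subdivisions of polytopes, as in Section~\ref{sec:upper}, is an idea from~\cite{BBHSY}.

\section{Lower Bounds via Counting Gradients}\label{sec:lower}

This section proves Theorem~\ref{thm:neuron}. A sum of $s$ maxima of $d+1$ variables each, with disjoint variable sets, has $(d+1)^s$ pieces. We will show that signed sums of overlapping maxima cannot produce an equally complex singularity with many fewer pieces. We first need a notion of complexity that is compatible with cancellation.

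\subsection{Full Step Functions}

Let $V$ be a real vector space of dimension $m$. A \emph{step function} on $V$ is a function $\chi$, scalar- or vector-valued, that is defined and constant on each open region of a finite arrangement of linear hyperplanes. Values on the hyperplanes play no role.

For an ordered basis $v=(v_1,\dots,v_m)$, let $\chi[v_1,\dots,v_m]$ be the value of $\chi$ at $v_1+\delta v_2+\dots+\delta^{m-1}v_m$ for all sufficiently small $\delta>0$. The sign of a linear form $\eta\neq0$ at this point is the sign of the first nonzero entry of $(\eta(v_1),\dots,\eta(v_m))$. Therefore, the value does not change if we add a linear combination of $v_1,\dots,v_{i-1}$ to $v_i$. The same is then true for
\[
J_v(\chi)\coloneqq\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\;\chi[\epsilon_1v_1,\dots,\epsilon_mv_m].
\]
For $m=0$, we set $J_v(\chi)\coloneqq\chi(0)$. Note that $J_v$ is linear in $\chi$.

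If $g$ is a positively homogeneous CPWL function on $V$, then $\nabla g$ is a step function with values in $V^*$. We call its values the \emph{gradients} of $g$. For a gradient $a$, let $\chi_a$ be the indicator function of $\{\nabla g=a\}$.

\begin{definition}
A step function $\chi$ is \emph{full} if $J_v(\chi)\neq0$ for some basis $v$. A gradient $a$ of $g$ is \emph{full} if $\chi_a$ is full.
\end{definition}

The \emph{tangent function} of a CPWL function $f$ at $x$ is $f_x(u)\coloneqq\lim_{\delta\downarrow0}(f(x+\delta u)-f(x))/\delta$. It is positively homogeneous, and $f(x+u)=f(x)+f_x(u)$ for all small $u$. If $f\in\MAX(d+1)$, then $f_x$ and its restrictions to subspaces are linear combinations of maxima of at most $d+1$ linear forms.

\begin{observation}\label{obs:local}
Let $g$ be a positively homogeneous CPWL function on $V$, let $H$ be a linear hyperplane, and let $w\notin H$. Put $g'\coloneqq g_w|_H$. Let $\iota\colon H^*\to V^*$ be the injective affine map that extends a linear form by giving it the value $g(w)$ at $w$. Then, for generic $u\in H$ and small $\delta>0$,
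\[\nabla g(w+\delta u)=\iota(\nabla g'(u)).\]
In particular, $\iota$ maps gradients of $g'$ to gradients of $g$.
\end{observation}

\begin{proof}
Every hyperplane containing $w$ meets $H$ in a proper subspace. Hence, $w+\delta u$ lies in a fixed open region, on which $g$ equals a linear form $\xi$. The closure of this region contains $w$, so $\xi(w)=g(w)$. It follows that $g'$ agrees with $\xi|_H$ near $u$.
\end{proof}

We need three facts about fullness. The first says that full functions depend on every direction.

\begin{lemma}\label{lem:line}
A step function that is invariant under all translations along some line is not full.
\end{lemma}

The second allows us to lower the dimension by one while keeping a gradient full.

\begin{lemma}\label{lem:descent}
Let $a$ be a full gradient of $g$, and let $H\subset V$ be any linear hyperplane. Then there is a vector $w\notin H$ such that $a(w)=g(w)$ and $a|_H$ is a full gradient of $g_w|_H$.
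\end{lemma}

The third is a reformulation of a result in~\cite{KPS}.

\begin{lemma}\label{lem:kps}
If $m\geq1$ and $f\in\CPWL_n\setminus\MAX_n(m)$, then there are a point $x$ and an $m$-dimensional subspace $V\subseteq\R^n$ such that $\nabla(f_x|_V)$ is full.
\end{lemma}

The heart of the argument is the following count. We will apply it with $Q=1$ and $j=0$. The general form is needed for the induction.

\begin{proposition}\label{prop:count}
Let $\dim V=m$, and let $g\in\MAX(d+1)$ be positively homogeneous on $V$. Let $Q$ be a polynomial on $V^*$ of degree at most $j$, and suppose that $Q(a)\neq0$ for some full gradient $a$ of $g$. Then $g$ has at least $A_d(m-jd)$ gradients $\xi$ with $Q(\xi)\neq0$.
\end{proposition}

We first derive the theorem and then prove the proposition and the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:neuron}]
Suppose that $f\coloneqq g^+$ is not in $\MAX_n(m+1)$. By Lemma~\ref{lem:kps}, there are a point $x$ and a subspace $V$ of dimension $m+1$ such that $\nabla h$ is full, where $h\coloneqq f_x|_V$. Each gradient of $h$ is the restriction to $V$ of the linear part of a piece of $f$. So it suffices to find $A_d(m)+1$ gradients of $h$.

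Since $\nabla h=\sum_a a\,\chi_a$, some gradient $a\neq0$ of $h$ is full. Apply Lemma~\ref{lem:descent} with $H\coloneqq\ker a$. We obtain $w$ with $h(w)=a(w)\neq0$ such that $h'\coloneqq h_w|_H$ has a full gradient.

For small $\delta>0$, the point $y\coloneqq x+\delta w$ satisfies $f(y)=f(x)+\delta h(w)\neq0$. Thus, the neuron is active at $y$, and $f=g$ in a neighborhood of $y$. Consequently,
\[h'=f_y|_H=g_y|_H\in\MAX(d+1).\]
As $\dim H=m$, Proposition~\ref{prop:count} shows that $h'$ has at least $A_d(m)$ gradients. By Observation~\ref{obs:local}, $h$ has at least $A_d(m)$ gradients $\xi$ with $\xi(w)=h(w)$.

If all gradients of $h$ satisfied this equation, we would have $h(u+tw)=h(u)+th(w)$ for all $u\in V$ and $t\in\R$. Then $\nabla h$ would be invariant along $w$, contrary to Lemma~\ref{lem:line}. Hence, there is at least one more gradient.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

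We use induction on $m-jd$, for all choices of $V$, $g$, $Q$, and $j$ simultaneously. If $m-jd\leq0$, then the gradient $a$ suffices. Assume from now on that $m>jd$.

\emph{A second full gradient.} Write $g=g_0$ as a linear combination of maxima of at most $d+1$ linear forms. The gradient of each such maximum is invariant under a subspace of codimension at most $d$, namely the one on which its forms coincide. Expanding $Q(\nabla g)$ gives a sum of products of at most $j$ coordinates of these gradients. Each product is invariant under a subspace of codimension at most $jd<m$. By Lemma~\ref{lem:line}, every basis $v$ satisfies
\[
0=J_v(Q(\nabla g))=\sum_\xi Q(\xi)\,J_v(\chi_\xi),
\]
where $\xi$ ranges over the gradients of $g$. For a suitable $v$, the term with $\xi=a$ is nonzero. Therefore, $g$ has a full gradient $b\neq a$ with $Q(b)\neq0$.

Apply Lemma~\ref{lem:descent} to $a$ and $H\coloneqq\ker(b-a)$. We obtain $w$ with
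\[b(w)\neq a(w)=g(w)\]
such that $a|_H$ is a full gradient of $g'\coloneqq g_w|_H$. We split the gradients $\xi$ with $Q(\xi)\neq0$ according to whether $\xi(w)=g(w)$.

\emph{Contraction.} Let $\iota$ be as in Observation~\ref{obs:local}. The function $g'$ belongs to $\MAX(d+1)$ on a space of dimension $m-1$. The polynomial $Q\circ\iota$ has degree at most $j$ and takes the value $Q(a)\neq0$ at $a|_H$. By induction and Observation~\ref{obs:local}, at least $A_d(m-jd-1)$ gradients $\xi$ of $g$ satisfy $Q(\xi)\neq0$ and $\xi(w)=g(w)$.

\emph{Deletion.} The polynomial $\xi\mapsto Q(\xi)\cdot(\xi(w)-g(w))$ has degree at most $j+1$ and is nonzero at the full gradient $b$. By induction, applied to $g$ itself, at least $A_d(m-jd-d)$ gradients $\xi$ of $g$ satisfy $Q(\xi)\neq0$ and $\xi(w)\neq g(w)$.

The two sets are disjoint, and the two bounds add up to $A_d(m-jd)$.\qed

\subsection{Proofs of the Three Lemmas}

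\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $\chi$ be invariant along $w\neq0$, and let $v$ be a basis. Write $w=\alpha_1v_1+\dots+\alpha_iv_i$ with $\alpha_i\neq0$. Replacing $v_i$ by $w/\alpha_i$ does not change $J_v(\chi)$. After this replacement, $\chi[\epsilon_1v_1,\dots,\epsilon_mv_m]$ is independent of $\epsilon_i$, so the terms of $J_v(\chi)$ cancel in pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\chi\coloneqq\chi_a$. Among all bases $v$ with $J_v(\chi)\neq0$, choose one that minimizes the first index $i$ with $v_i\notin H$. We claim that $i=1$.

Suppose that $i\geq2$, and orient the plane $E\coloneqq\spn\{v_{i-1},v_i\}$ by $(v_{i-1},v_i)$. For a basis $(u,u')$ of $E$, put
\[
\psi(u,u')\coloneqq\sum_{\epsilon}\Big(\prod_{r\neq i-1,i}\epsilon_r\Big)\,
\chi[\epsilon_1v_1,\dots,\epsilon_{i-2}v_{i-2},\,u,\,u',\,\epsilon_{i+1}v_{i+1},\dots,\epsilon_mv_m],
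\]
where the sum is over the signs $\epsilon_r$ with $r\neq i-1,i$. Divide $E$ into open sectors by the lines $\R v_{i-1}$ and $\R v_i$ and by the lines in which the hyperplanes of $\chi$ meet $E$. By the rule of the first nonzero entry, $\psi(u,u')$ depends only on the sector containing $u+\delta u'$ for small $\delta>0$.

Going once around the origin, the jumps of $\psi$ between consecutive sectors add up to zero. Consider a dividing line $\R u$, and choose $u'$ such that $(u,u')$ is positively oriented. The two rays of this line together contribute
\[
\psi(u,u')-\psi(u,-u')+\psi(-u,-u')-\psi(-u,u')
=J_{(v_1,\dots,v_{i-2},u,u',v_{i+1},\dots,v_m)}(\chi).
\]
The line $\R v_{i-1}$ contributes $J_v(\chi)\neq0$, so some other line $\R u$ has a nonzero contribution too. Since $E\cap H=\R v_{i-1}$, we have $u\notin H$. This contradicts the minimality of $i$ and proves the claim.

By adding multiples of $v_1$, we may now assume that $v'\coloneqq(v_2,\dots,v_m)$ is a basis of $H$. For $w\in\{v_1,-v_1\}$, define the step function $\chi^w(u)\coloneqq\lim_{\delta\downarrow0}\chi(w+\delta u)$ on $H$. Then
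\[0\neq J_v(\chi)=J_{v'}(\chi^{v_1})-J_{v'}(\chi^{-v_1}),\]
so $\chi^w$ is full for one of the two choices of $w$. By Observation~\ref{obs:local}, $\chi^w$ is the indicator function of the set where $\iota(\nabla(g_w|_H))=a$. This set is nonempty, so $a(w)=g(w)$. Hence, it is the set where $g_w|_H$ has gradient $a|_H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kps}]
Consider a flag $\R^n=H_0\supset H_1\supset\dots\supset H_m$ in which each $H_i$ is an affine hyperplane of $H_{i-1}$ with a designated positive side. The jump of $\nabla f$ across $H_1$ is a piecewise constant function, defined almost everywhere on $H_1$. Take its jump across $H_2$, and continue until a function $\Delta$ on $H_m$ is reached. Theorem~III.5 of~\cite{KPS} states that $f\in\MAX_n(m)$ if and only if $\Delta=0$ for every such flag.

Choose a flag with $\Delta\neq0$ and a generic point $x\in H_m$ with $\Delta(x)\neq0$. For $i\in[m]$, let $v_i$ be parallel to $H_{m-i}$ and point to the positive side of $H_{m-i+1}$. Unwinding the definition gives, for small $\delta>0$,
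\[
\Delta(x)=\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\,\nabla f(x+\delta\epsilon_1v_1+\dots+\delta^m\epsilon_mv_m).
\]
With $V\coloneqq\spn\{v_1,\dots,v_m\}$, this says that $J_v(\nabla(f_x|_V))=\Delta(x)|_V$. Since $f$ is continuous, each jump of $\nabla f$ across $H_1$ is a multiple of the normal of $H_1$. Thus, $\Delta(x)$ is a nonzero multiple of this normal, and it does not vanish on $v_m$.
\end{proof}

\section{Matching Networks via Products of Simplices}\label{sec:upper}

We now prove Theorem~\ref{thm:build}. The functions in Theorem~\ref{thm:two} correspond to pyramids over parallelepipeds. We write a cube of dimension $sd$ as a product of $s$ cubes of dimension $d$ and triangulate each factor. This lowers the number of vertices per cell from $2^{sd}$ to $(d+1)^s$. The following lemma performs the replacement inside an arbitrary outer function.

\begin{lemma}\label{lem:cube}
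For every $d\geq1$, there are finitely many integers $c_I$ and $(d+1)$-term max functions $\mu_I$ on $\R^d$ such that, for every function $\rho\colon\R\to\R$ and every $t\in\R^d$,
\[\rho(t_1^++\dots+t_d^+)=\sum_Ic_I\,\rho(\mu_I(t)).\]
\end{lemma}

\begin{proof}
Triangulate $[0,1]^d$ into the $d!$ simplices given by the orderings of the coordinates. Every nonempty family $I$ of these simplices intersects in a simplex $S_I$ containing the origin. Put $c_I\coloneqq(-1)^{|I|+1}$ and $\mu_I(t)\coloneqq\max_{y\in S_I}t^Ty$. The maximum of $t^Ty$ over the whole cube is $\mu(t)\coloneqq\sum_it_i^+$.

Fix $t$ and $\tau\in\R$, and intersect the cube and all simplices with the halfspace $\{y\mid t^Ty\geq\tau\}$. The Euler characteristic satisfies inclusion--exclusion and equals one on nonempty compact convex sets~\cite{KR}. Hence,
\[\mathbf 1[\mu(t)\geq\tau]=\sum_Ic_I\,\mathbf 1[\mu_I(t)\geq\tau].\]
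As this holds for all $\tau$, the unit mass at $\mu(t)$ equals the sum of the masses $c_I$ at the points $\mu_I(t)$. Summing $\rho$ against both measures proves the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:build}]
By Theorem~\ref{thm:two} with $m=sd+1$, every function in $\MAX_n(sd+2)$ is a linear combination of functions $(\ell+t_1^++\dots+t_{sd}^+)^+$ with affine $\ell,t_1,\dots,t_{sd}$. Affine summands are covered by the identity $\ell=\ell^+-(-\ell)^+$.

Split the $t_i$ into $s$ blocks of size $d$, and apply Lemma~\ref{lem:cube} to one block after another. At each input, take $\rho(z)=(z+r)^+$, where $r$ is the value of the remaining terms. This is legitimate because $c_I$ and $\mu_I$ do not depend on $\rho$. The result is a linear combination of functions
\[(\ell+\nu_1+\dots+\nu_s)^+,\]
where each $\nu_i$ is a $(d+1)$-term max function. The expression in parentheses lies in $\MAX_n(d+1)$ and has at most $(d+1)^s$ pieces. Taking the positive part adds at most one piece.
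\end{proof}

\section{The Trade-Off Between Depth and Pieces}\label{sec:trade}

Fix $p\geq2$. Let $d_1=D_1\coloneqq1$, and define
\[
d_{k+1}\coloneqq\max\Big\{d_k,\ 1+d_k\Big\lfloor\frac{\log(p-1)}{\log(d_k+1)}\Big\rfloor\Big\},\qquad
D_{k+1}\coloneqq\min\{m\mid A_{D_k}(m)\geq p\}.
\]

\begin{proposition}\label{prop:sandwich}
For all $n,k\geq1$, it holds that
\[\MAX_n(d_k+1)\subseteq\ReLU_n(k,p)\subseteq\MAX_n(D_k+1).\]
In particular, $f_n\in\ReLU_n(k,p)$ if $n\leq d_k$, and only if $n\leq D_k$.
\end{proposition}

\begin{proof}
Both inclusions are equalities for $k=1$. By~\eqref{eq:rec}, they pass from $k$ to $k+1$ through Theorems~\ref{thm:build} and~\ref{thm:neuron}, respectively. The last statement follows from Theorem~\ref{thm:ws}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $d_2=1+\lfloor\log(p-1)\rfloor=\lceil\log p\rceil$. Since $A_1(m)=2^m$, also $D_2=\lceil\log p\rceil$.
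\end{proof}

For more layers, we need to estimate $A_d(m)$. It equals the number of subsets of $[m]$ in which distinct elements differ by at least $d$, as one sees by distinguishing whether a subset contains $m$. In particular, $A_d(m)$ is nonincreasing in $d$. Moreover, for integers $j,u\geq1$,
\begin{equation}\label{eq:A}
A_d\big((j-1)d+1\big)\geq2^j\qquad\text{and}\qquad A_d\big((j-1)d+ju\big)\geq u^j.
\end{equation}
For the first bound, take all subsets of $\{1,d+1,\dots,(j-1)d+1\}$. For the second, choose one element from each of $j$ intervals of length $u$ that are separated by gaps of length $d$.

\begin{corollary}\label{cor:uniform}
If $f_n\in\ReLU_n(k,p)$, then $n\leq\lceil\log p\rceil^{k-1}$ and $n\leq2k\lceil\sqrt p\,\rceil$.
\end{corollary}

\begin{proof}
The first bound in~\eqref{eq:A} with $j=\lceil\log p\rceil$ gives $D_{k+1}\leq\lceil\log p\rceil D_k$. The second, with $j=2$ and $u=\lceil\sqrt p\,\rceil$, gives $D_{k+1}\leq D_k+2\lceil\sqrt p\,\rceil$.
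\end{proof}

\subsection{Constant Depth}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\lambda\coloneqq\log p$. We show by induction on $k\geq2$ that, as $p\to\infty$,
\begin{equation}\label{eq:asym}
d_k\sim D_k\sim\frac{\lambda^{k-1}}{(k-2)!\,(\log\lambda)^{k-2}}.
\end{equation}
For $k=2$, both numbers equal $\lceil\lambda\rceil$. If~\eqref{eq:asym} holds for $k$, then $\log d_k\sim\log D_k\sim(k-1)\log\lambda$. Hence,
\[d_{k+1}\sim\frac{\lambda\,d_k}{(k-1)\log\lambda}.\]
Now choose $u\coloneqq\lceil D_k/\log D_k\rceil$ and $j\coloneqq\lceil\lambda/\log u\rceil$. Then $u^j\geq p$, $u=o(D_k)$, and $\log u\sim\log D_k$. By~\eqref{eq:A},
\[D_{k+1}\leq j(D_k+u)\sim\frac{\lambda\,D_k}{(k-1)\log\lambda}.\]
Proposition~\ref{prop:sandwich} implies $d_{k+1}\leq D_{k+1}$, which completes the induction.

Let $p=p_k(n)$, which tends to infinity with $n$. By Proposition~\ref{prop:sandwich}, $n$ is at most the value of $D_k$ for $p$ and exceeds the value of $d_k$ for $p-1$. Thus, $n$ is asymptotic to the right-hand side of~\eqref{eq:asym}. In particular, $\log\lambda\sim(\log n)/(k-1)$. Substituting this and solving for $\lambda$ proves the theorem.
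\end{proof}

\subsection{Polynomially Many Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $k^*$ be the smallest $k$ with $f_n\in\ReLU_n(k,p)$; the upper bound below shows that it exists. By~\eqref{eq:rec}, if two consecutive classes coincide, then so do all later ones. Hence, the inclusions are strict up to $k^*$.

For $j\geq2$, let $I_j\coloneqq(c/(j+1),\,c/j]\cap(0,1]$. Since $c\geq2$, these intervals partition $(0,1]$, and
\[\gamma(c)=\sum_{j\geq2}\frac{|I_j|}{\log j},\]
where $|I_j|$ denotes length. Fix a large integer $L$.

\emph{Upper bound.} Every index $k$ with $d_k<n$ satisfies $\log_n(d_k+1)\in I_j$ for some $j$. For such an index, $(d_k+1)^j\leq n^c<p$, and therefore $d_{k+1}\geq jd_k$. So at most $|I_j|\log n/\log j+O(1)$ indices belong to $I_j$. Since $d_k$ at least doubles in each of these steps, all intervals with $j>L$ together account for at most $(c/L)\log n+O(1)$ indices. Proposition~\ref{prop:sandwich} gives
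\[k^*\leq(\gamma(c)+c/L)\log n+O(L).\]

\emph{Lower bound.} Let $\eta>0$ be smaller than the length of every nonempty $I_j$ with $j\leq L$, and consider one such $j$. Put $T\coloneqq\lceil n^{c/(j+1)+\eta}\rceil$ and $u\coloneqq\lceil p^{1/(j+1)}\rceil$, so that $u=o(T)$. Let $M_k\coloneqq\max\{D_k,T\}$. The second bound in~\eqref{eq:A}, with $j+1$ in place of $j$, yields
\[D_{k+1}\leq jD_k+(j+1)u\leq(j+o(1))M_k,\]
uniformly in $k$. Thus, $M_{k+1}\leq(j+o(1))M_k$. We have $M_1=T$ and $M_{k^*}\geq n$. Consequently, at least
\[\frac{(|I_j|-\eta)\log n}{\log(j+o(1))}-O(1)\]
indices $k\leq k^*$ satisfy $T<D_k\leq n^{\max I_j}$. These indices have $\log_nD_k\in I_j$, so different $j$ give disjoint sets of indices. Summing over $j$, we obtain
\[\liminf_{n\to\infty}\frac{k^*}{\log n}\geq\sum_{j=2}^L\frac{|I_j|}{\log j}-L\eta.\]
Letting $\eta\to0$ and then $L\to\infty$ makes the two bounds meet.
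\end{proof}

\section{A Consequence for Newton Polytopes}\label{sec:newton}

Following~\cite{HBDS}, say that points have depth zero and that a polytope has depth $k$ if it is a finite Minkowski sum of polytopes $\conv(P_i\cup Q_i)$ with $P_i$ and $Q_i$ of depth $k-1$. Let $\Delta_n\coloneqq\conv\{0,e_1,\dots,e_n\}$. The conjecture of~\cite{HBDS} is equivalent to the statement that the equation $\Delta_n+Q=P$ has no solution with $P$ and $Q$ of depth $k$ when $n=2^k$. Solutions are now known to exist at depth two. Our results show that shallow solutions must pass through very large polytopes.

\begin{corollary}
Suppose that $\Delta_n+Q=P$, where $P$ and $Q$ have constructions of depth $k\geq1$ in which every polytope entering a convex hull has at most $q$ vertices. Then $f_n\in\ReLU_n(k,q^2+1)$. In particular, $n\leq\lceil\log(q^2+1)\rceil^{k-1}$, and $k=\Omega(\log n)$ if $q$ is polynomial in $n$.
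\end{corollary}

\begin{proof}
Write $h_P$ for the support function of $P$. Support functions add under Minkowski sums, and
\[h_{\conv(P_i\cup Q_i)}=h_{Q_i}+(h_{P_i}-h_{Q_i})^+.\]
The last term has at most $q^2+1$ pieces. By~\eqref{eq:rec} and induction, $h_P$ and $h_Q$ lie in $\ReLU_n(k,q^2+1)$, and so does $f_n=h_P-h_Q$. Now apply Corollary~\ref{cor:uniform} and Theorem~\ref{thm:poly}.
\end{proof}

\section{Future Research}\label{sec:future}

For $k\geq3$, our bounds agree asymptotically but not exactly. We suspect that products of simplices are extremal, that is, that $A_d(m)$ in Theorem~\ref{thm:neuron} can be replaced by $(d+1)^s(r+1)$, where $m=sd+r$ and $0\leq r<d$. The construction in Section~\ref{sec:upper} also works with one smaller block. The stronger bound would therefore identify every class $\ReLU_n(k,p)$ with an explicit class $\MAX_n(m)$.

Two further questions seem natural.
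\begin{itemize}
\item Small NNs can contain neurons with exponentially many pieces, so our theorems give no superpolynomial bound on the number of neurons. Can the counting argument be extended to show that canceling all these pieces takes many neurons?
\item The proof of Theorem~\ref{thm:neuron} uses that one of the two arguments of a ReLU is constant. What is the trade-off for maxout neurons whose outputs have few pieces?
\end{itemize}

\end{document}
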